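\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Near-Optimal Rank Correlation Thresholds for Monotone Improvement of Surrogate-Assisted Information-Geometric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate-assisted evolution strategies commonly trust a surrogate when its Kendall rank correlation $\tau$ with the objective exceeds a threshold. Akimoto (2022) proved that this rule makes the rank-$\mu$ update CMA-ES decrease the expected value of a convex quadratic objective, and conjectured that the threshold obtained was not optimal. For the default weights, that threshold is about $0.99983$ at population size $\lambda=10$ and tends to one as $\lambda$ grows. We confirm the conjecture and locate the optimal threshold $\tau^*$. For all non-increasing weights supported on the best $\mu\le\lambda/2$ of $\lambda\ge3$ candidates, we determine $1-\tau^*$ up to an absolute constant factor, and up to a factor $1+o(1)$ as $\mu/\lambda\to0$. The bounds hold in every dimension and for every positive definite Hessian. For the default weights, $\tau^*$ lies in $[0.854,0.932]$ when $\lambda=10$ and in $[0.944,0.964]$ for all large $\lambda$. We also enlarge the admissible learning rate and relax the threshold for general information-geometric optimization. The main tool is an extremal property of the $\chi^2_1$ law among convex quadratic functions of a Gaussian vector.
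\end{abstract}

\section{Introduction}

The covariance matrix adaptation evolution strategy (CMA-ES) \cite{cma,rankmu} minimizes a black-box function $f:\R^d\to\R$ by moving a Gaussian distribution toward the best of $\lambda$ sampled points. It uses $f$ only to rank these points. An expensive $f$ can therefore be replaced by a cheap surrogate $g$ that ranks them in nearly the same way.

Agreement between the rankings is commonly measured by Kendall's $\tau$. The surrogate is accepted when $\tau$ reaches a threshold $\bar\tau$, for example $0.85$ in \cite{lq}, and is refined otherwise. A high threshold costs evaluations of $f$, while a low one may let the surrogate mislead the search.

Akimoto \cite{akimoto} justified this rule within information-geometric optimization (IGO) \cite{igo}. For the rank-$\mu$ update CMA-ES on a convex quadratic function, Theorem~5.2 of \cite{akimoto} shows that the expected objective decreases under a small learning rate if
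\begin{equation}
\bar\tau>1-\frac{M_w^2}{9L_u^2}.\label{eq:old}
\end{equation}
Here $M_w=\sum_kw_k(1-2k/(\lambda+1))$ for the recombination weights $w_k$, and $L_u$ is the Lipschitz constant of the expected weight as a function of the quantile. We know of no later improvement. Condition \eqref{eq:old} requires an almost perfect surrogate: for the default weights it allows only $1-\bar\tau=O(\lambda^{-2})$. The same paper conjectures that the condition is not optimal and asks for its optimality to be investigated.

Our question is thus the following: \emph{what is the smallest threshold $\tau^*$ above which every surrogate yields a decrease, at every state of the algorithm?} Our contributions are as follows.
\begin{itemize}
\item For general IGO with non-increasing weights, we give a sufficient condition that is never more restrictive than that of \cite{akimoto} and does not require $L_u$ to be bounded (Theorem~\ref{thm:general}).
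\item For the rank-$\mu$ update CMA-ES on convex quadratic functions, we prove a decrease under a threshold computed from the weights and the $\chi_1^2$ law alone. For the default weights and large $\lambda$, the admissible learning rate grows from $O(d^{-1/2}\ln^{-2}\lambda)$ to order $\min\{1,\lambda d^{-1/2}\}$ (Theorem~\ref{thm:main}).
\item We construct surrogates under which the expected objective increases for every learning rate (Proposition~\ref{prop:bad}).
\item For weights supported on the best $\mu\le\lambda/2$ of $\lambda\ge3$ candidates, we deduce
\[
\tfrac34\min\{a_w,\tfrac1{20}\}\le1-\tau^*\le4a_w,
\]
where $a_w\in(0,1)$ is the root of an explicit scalar equation. Moreover, $1-\tau^*\sim4a_w$ as $\mu/\lambda\to0$ (Theorem~\ref{thm:sharp}).
\end{itemize}

\section{Information-Geometric Optimization}

We use the setting of \cite{akimoto} and study one step $\theta\mapsto\theta^+$. All expectations are conditional on $\theta$.

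\paragraph{IGO Update}
Let $P_\theta$ have a Lebesgue density $p(x;\theta)$ and a non-singular Fisher matrix $F_\theta$. Write $\tilde\nabla=F_\theta^{-1}\nabla_\theta$. IGO draws $x_1,\dots,x_\lambda$ independently from $P_\theta$, sets $W_i=w_k$ if $f(x_i)$ is the $k$th smallest value, and moves along
\[
\Delta_f=\sum_{i=1}^\lambda W_i\,\tilde\nabla\ln p(x_i;\theta).
\]
Ties have probability zero under Assumption~\ref{asm:level} below.

Throughout, $w_1\ge\dots\ge w_\lambda$ and $w_1>w_\lambda$. We call the weights \emph{standard} if $\lambda\ge3$ and $w_k=0$ for all $k>\mu$, for some $\mu\le\lambda/2$. The \emph{truncation} weights are $w_k=1/\mu$ for $k\le\mu$. The \emph{default} weights are proportional to $\ln\frac{\lambda+1}2-\ln k$ for $k\le\mu=\lfloor\lambda/2\rfloor$ and sum to one.

\paragraph{IGO Update with a Gaussian Distribution}
For $P_\theta=\mathcal N(m,C)$, the two components of $\tilde\nabla\ln p$ are $x-m$ and $(x-m)(x-m)^\T-C$. The resulting algorithm is the rank-$\mu$ update CMA-ES.

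\paragraph{IGO with Surrogate}
Ranking by $g$ instead of $f$ gives weights $\tilde W_i$ and a direction $\Delta_g$. The update under study is $\theta^+=\theta+\alpha\Delta_g$, with learning rate $\alpha>0$.

\section{Expected Objective Decrease}

Progress is measured by $J(\theta)=\E_{x\sim P_\theta}[f(x)]$. We keep the two assumptions of \cite{akimoto} throughout.

\begin{assumption}
$J$ is continuously differentiable, and for some matrix $H\succeq0$, every admissible step satisfies $J(\theta+\alpha\Delta)\le J(\theta)+\alpha\nabla J(\theta)^\T\Delta+\frac{\alpha^2}2\Delta^\T H\Delta$.
\end{assumption}
\begin{assumption}\label{asm:level}
$f$ and $g$ are measurable, and all their level sets are Lebesgue null.
\end{assumption}

For $x\sim P_\theta$, let $U$ and $V$ be obtained by applying to $f(x)$ and $g(x)$ their own distribution functions. Both are uniform on $(0,1)$. Proposition~1 of \cite{ode} gives
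\begin{equation}
\E[\Delta_g]=\E[u(V)\tilde\nabla\ln p(x;\theta)],\qquad
u(y)=\lambda\sum_{k=1}^\lambda w_k\binom{\lambda-1}{k-1}y^{k-1}(1-y)^{\lambda-k}.\label{eq:u}
\end{equation}
The constant in \eqref{eq:old} is $L_u=\max_{[0,1]}|u'|$. We work instead with the positive measure $\nu(\dd q)=-u'(q)\dd q$. It represents $u$ as a mixture of truncations:
\begin{equation}
u(y)=u(1)+\int_0^1\ind{y\le q}\,\nu(\dd q),\qquad
\nu=\lambda\sum_{k=1}^{\lambda-1}(w_k-w_{k+1})\,\mathrm{Beta}(k,\lambda-k).\label{eq:nu}
\end{equation}

\begin{proposition}[{\cite[Proposition 3.5]{akimoto}}]\label{prop:old}
Let $N_w=\lambda^2\max_kw_k^2$. Suppose that $\nabla J^\T\E[\Delta_f]\le-\beta N_w\Tr(F_\theta^{-1}H)$ for some $\beta>0$. If $\E[(u(U)-u(V))^2]\le K$ and
\[
\gamma=\frac{(K\,\nabla J^\T F_\theta^{-1}\nabla J)^{1/2}}{|\nabla J^\T\E[\Delta_f]|}<1,
\]
then $\E[J(\theta^+)]-J(\theta)\le\big(-\alpha\beta(1-\gamma)+\alpha^2/2\big)N_w\Tr(F_\theta^{-1}H)$.
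\end{proposition}

\section{Kendall's Rank Correlation}

Let $(U',V')$ be an independent copy of $(U,V)$. The population version of Kendall's coefficient is
\[
\tau(\theta)=1-4\Pr[U'<U,\ V'>V].
\]
We therefore write thresholds as $\bar\tau=1-4\epsilon$. In the next lemma, the first bound is a population form of an inequality of Diaconis and Graham \cite{dg}. The second is a case of the copula bounds in \cite{nelsen}.

\begin{lemma}\label{lem:kendall}
If $\tau(\theta)\ge1-4\epsilon$, then $\E[(U-V)_+]\le\epsilon$, and $\Pr[U\le q<V]=\Pr[V\le q<U]\le\sqrt\epsilon$ for every $q$.
\end{lemma}
\begin{proof}See Appendix~\ref{pf:kendall}.\end{proof}

Theorem~4.2 of \cite{akimoto} applies Proposition~\ref{prop:old} with $K=2\epsilon L_u^2$. This value can be reduced.

\begin{theorem}\label{thm:general}
If $\tau(\theta)\ge1-4\epsilon\ge0$, then Proposition~\ref{prop:old} applies with
\[
K=2\min\Big\{\epsilon L_u\,(u(0)-u(1)),\ \int_0^{\sqrt\epsilon}(u(y)-u(1-y))^2\,\dd y\Big\}\le2\epsilon L_u^2.
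\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:kendall}.\end{proof}

In particular, $K\le8N_w\sqrt\epsilon$. For truncation with a fixed ratio $\mu/\lambda$, this bound does not depend on $\lambda$, whereas $L_u\to\infty$. Still, $K$ records only the size of the error in the weights. To approach the optimal threshold, we must also use the objective values of the misranked points.

\section{Case Study: Convex Quadratic}\label{sec:cq}

From now on, $P_\theta=\mathcal N(m,C)$ and $f(x)=\frac12(x-x^*)^\T A(x-x^*)$ with $A\succ0$. Then
\[
J(\theta)=\tfrac12(m-x^*)^\T A(m-x^*)+\tfrac12\Tr(AC).
\]
The updated covariance is positive definite if $w_\lambda\ge0$ and $\alpha\sum_kw_k<1$. Our inequalities hold for every $\alpha>0$ when $J(\theta^+)$ is read through this formula.

Let $Y=f(x)-J(\theta)$. Its variance is $\sigma^2=(m-x^*)^\T ACA(m-x^*)+\frac12\Tr((AC)^2)$. Write $\|w\|^2=\sum_kw_k^2$.

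\begin{lemma}\label{lem:second}
For every $g$ and every $\alpha>0$,
\[
0\le\E[J(\theta^+)]-J(\theta)-\alpha\,\E[u(V)Y]\le\frac{\alpha^2}{\sqrt2}\|w\|^2(\sqrt d+\lambda+1)\,\sigma.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:second}.\end{proof}

Hence some learning rate gives a decrease if and only if $\E[u(V)Y]<0$. To control this quantity at all states, we compare $Y$ with two fixed laws.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $z=\Phi^{-1}$, and let $\chi(y)=z((1+y)/2)^2$ be the quantile function of $\chi_1^2$. With $Q$ the quantile function of $Y$, define
\[
G(y)=\int_y^1Q,\qquad R(y)=\int_0^y\chi,\qquad T(a)=\int_{1-a}^1\chi.
\]
The counterparts of $G$ for the standard normal law and the centered $\chi_1^2$ law are
\[
G_N(y)=\varphi(z(y)),\qquad G_\chi(y)=y-R(y)=2\sqrt{\chi(y)}\,\varphi\big(\sqrt{\chi(y)}\big).
\]
Note that $T(a)=a+G_\chi(1-a)$. The next result says that, as measured by $G$, the variable $Y$ is at least as right-skewed as a normal variable and at most as right-skewed as $\chi_1^2$.

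\begin{proposition}\label{prop:extremal}
For all $d$, $A$, $m$ and $C$, the ratio $G/G_N$ is non-decreasing and the ratio $G/G_\chi$ is non-increasing on $(0,1)$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:extremal}.\end{proof}

This suggests a candidate for the worst case: $f(x)$ is $\chi_1^2$-distributed, and the surrogate puts the worst fraction $a$ of the points first, in reverse order. In that situation $\E[u(V)Y]$ equals
\begin{equation}
\begin{split}
\Gamma_w(a)&=\int_0^au(y)\chi(1-y)\,\dd y+\int_a^1u(y)\chi(y-a)\,\dd y-\int_0^1u(y)\,\dd y\\
&=\int_0^1\big[T(\min\{q,a\})+R((q-a)_+)-q\big]\,\nu(\dd q).
\end{split}\label{eq:Gamma}
\end{equation}
We have $\Gamma_w(0)<0<\Gamma_w(1)$ and $\Gamma_w'(a)=\int_a^1(\chi(1-a)-\chi(q-a))\,\nu(\dd q)>0$. Thus $\Gamma_w$ has a unique zero $a_w\in(0,1)$.

The following lemma compares an arbitrary surrogate at an arbitrary state with this candidate, one truncation level at a time. Put
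\[
\eta(q)=1-q-\tfrac12\min\{q,\tfrac12\}^2.
\]

\begin{lemma}\label{lem:level}
Let $0<a\le1/20$ and $\kappa=G(1-a)/G_\chi(1-a)$. Suppose that $\tau(\theta)\ge1-4\epsilon$. There is a non-increasing function $L:[a,1]\to[0,\infty)$ such that
\[
\frac{\E[Y\,\ind{V\le q}]}{\kappa}\le
\begin{cases}
T(q)-q,&0<q\le a,\\[2pt]
T(a)+R(q-a)-q+L(q)\,\dfrac{\epsilon-a\eta(q)}{1-q},&a<q<1.
\end{cases}
\]
\end{lemma}
\begin{proof}See Appendix~\ref{pf:level}.\end{proof}

If $w_{\lambda-1}=w_\lambda$, as is the case for standard weights, both integrals in
\[
\vartheta_w(a)=\int_a^1\eta(q)\,\frac{\nu(\dd q)}{1-q}\bigg/\int_a^1\frac{\nu(\dd q)}{1-q}
\]
are finite. Integrating Lemma~\ref{lem:level} over $q$ gives our main guarantee.

\begin{theorem}\label{thm:main}
Suppose that $w_{\lambda-1}=w_\lambda$. Let $0<a<a_w$ with $a\le1/20$. At every state $\theta$, every surrogate with
\[
\tau(\theta)\ge1-4a\,\vartheta_w(a)
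\]
satisfies
\[
\E[J(\theta^+)]-J(\theta)\le\Big(-\alpha\,c_w(a)+\frac{\alpha^2}{\sqrt2}\|w\|^2(\sqrt d+\lambda+1)\Big)\sigma,
\]
where
\[
c_w(a)=\frac{-\Gamma_w(a)}{\sqrt2+G_\chi(1-a)/G_N(1-a)}>0.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:main}.\end{proof}

The theorem has two consequences. First, the threshold depends on $u$ through integrals, so a steep $u$ is not penalized for its slope. For the default weights and all large $\lambda$, the choice $a=0.011$ shows that $\bar\tau=0.964$ suffices, with $c_w(a)$ bounded away from zero (Appendix~\ref{pf:table}). Second, these weights have $\|w\|^2=O(1/\lambda)$, so a learning rate of order $\min\{1,\lambda/\sqrt d\}$ is admissible. Theorem~5.2 of \cite{akimoto} needs $\alpha<M_w/(3\sqrt d\,N_w)=O(d^{-1/2}\ln^{-2}\lambda)$.

We close this section with related results. The framework, and the reduction of the first-order term to a covariance with $Y$, are from \cite{akimoto}. Kimura and Akimoto \cite{kimura} study monotone improvement and convergence of Gaussian IGO on convex quadratic functions, with an infinite population and exact rankings. Wang and Lu \cite{wang} relate rank displacement, Kendall discordance and changes of the selected set in noisy evolution strategies, in order to detect severe misranking.

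The proof of Proposition~\ref{prop:extremal} borrows the perturbation method of Sz\'ekely and Bakirov \cite{sb}, extended in \cite{rsa}. That method expresses derivatives with respect to the coefficients of a quadratic form by adding independent exponential variables. Those works concern tail probabilities of central forms. We need non-central forms, and we handle them with a log-concavity argument.

\section{Optimality of the Threshold}

Fix $d$ and $A$. Let $\tau^*$ be the infimum of all $\bar\tau\in[-1,1]$ such that $\E[u(V)Y]<0$ for every $\theta$ and every $g$ with $\tau(\theta)\ge\bar\tau$. By Lemma~\ref{lem:second}, no choice of learning rate gives a guarantee below $\tau^*$.

Our harmful surrogates move one block of quantiles, as do the extremal examples for Kendall's $\tau$ and Spearman's $\rho$ \cite{daniels,spt}. For $0<a<1$ and $0\le c\le1-a$, let
\[
\pi_{a,c}(y)=\begin{cases}y,&y\le c,\\y+a,&c<y\le1-a,\\c+1-y,&y>1-a.\end{cases}
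\]

\begin{proposition}\label{prop:bad}
Suppose that $\int_0^1u(\pi_{a,c}(y))(\chi(y)-1)\,\dd y>0$. For $c=0$, this means $a>a_w$. Then there are a state $\theta$ and a surrogate $g$ with
\[
\tau(\theta)=1-4a(1-a-c)-2a^2
\]
such that $\E[J(\theta^+)]>J(\theta)$ for every $\alpha>0$.
\end{proposition}
\begin{proof}See Appendix~\ref{pf:bad}.\end{proof}

\begin{theorem}\label{thm:sharp}
Let the weights be standard, and let $\hat a=\min\{a_w,1/20\}$. For every $d$ and $A$,
\[
4\hat a\,\vartheta_w(\hat a)\le1-\tau^*\le4a_w-2a_w^2,\qquad
\vartheta_w(\hat a)\ge\max\Big\{\frac3{16},\ 1-\frac54\Big(\hat a+\frac\mu{\lambda-1}\Big)\Big\}.
\]
Along any sequence of standard weights with $\mu/\lambda\to0$, we have $1-\tau^*\sim4a_w$. For truncation weights this becomes
\[
1-\tau^*\sim\frac{2\mu}{\lambda\ln(\lambda/\mu)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{pf:sharp}.\end{proof}

If $a_w\le1/20$, the two bounds differ by a factor of at most $16/3$. Otherwise both lie in $[3/80,2]$. Table~\ref{tab} shows that the gap is smaller for common weights. It also shows that $\tau\ge0.85$ alone does not guarantee a decrease for the default weights at $\lambda=10$.

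\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Weights&Threshold \eqref{eq:old} of \cite{akimoto}&Optimal threshold $\tau^*$\\
\midrule
default, $\lambda=10$&$\approx0.99983$&in $[0.854,\,0.932]$\\
default, large $\lambda$&$1-O(\lambda^{-2})$&in $[0.944,\,0.964]$\\
truncation, $\mu=\lfloor\lambda/4\rfloor$, large $\lambda$&$1-O(\lambda^{-1})$&in $[0.870,\,0.883]$\\
truncation, $\mu=1$&$1-O(\lambda^{-4})$&$1-(2+o(1))/(\lambda\ln\lambda)$\\
\bottomrule
\end{tabular}
\caption{Thresholds in any dimension. The entries are verified in Appendix~\ref{pf:table}.}\label{tab}
\end{table}

\section{Conclusion}

For standard weights, we determined up to a constant factor how much rank disagreement the rank-$\mu$ update CMA-ES tolerates on convex quadratic functions. As $\mu/\lambda\to0$, we also determined the leading constant. The tolerance is governed by one mechanism: a nearly one-dimensional distribution centered at the optimum, together with a surrogate that favors the few worst points.

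Several questions remain. We have not found the exact value of $\tau^*$ for a fixed $\lambda$. Our matching bounds do not cover weights that vary over the worse half of the population, although Theorem~\ref{thm:general} applies to them. The harmful surrogates are adversarial, so a restricted model class such as that of \cite{lq} may allow a lower threshold. Finally, we have treated neither the estimation of $\tau$ from samples nor the Pearson criterion of \cite{akimoto}.

\appendix
\section{Proof}

\subsection{Proof of Lemma~\ref{lem:kendall} and Theorem~\ref{thm:general}}\label{pf:kendall}

Conditionally on $(U,V)$,
\[
U-V=\Pr[U'<U]-\Pr[V'<V]\le\Pr[U'<U,\ V'>V].
\]
Taking positive parts and expectations gives $\E[(U-V)_+]\le\epsilon$. The events $\{U\le q<V\}$ and $\{V\le q<U\}$ have the same probability $n$, because $U$ and $V$ have the same law. If $(U',V')$ lies in the first and $(U,V)$ in the second, then $U'<U$ and $V'>V$. Hence $n^2\le\epsilon$, which proves the lemma.

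Since $\E[U-V]=0$, we have $\E|U-V|\le2\epsilon$. Together with $(u(U)-u(V))^2\le(u(0)-u(1))L_u|U-V|$, this gives the first term in $K$. That term is at most $2\epsilon L_u^2$ because $u(0)-u(1)\le L_u$.

For the second term, let $D_q=\ind{U\le q}-\ind{V\le q}$. For $p\le q$,
\begin{align*}
\E[D_pD_q]&=\Pr[U\le p,V>q]+\Pr[V\le p,U>q]\\
&\le2\min\{p,1-q,\sqrt\epsilon\}=2\int_0^{\sqrt\epsilon}\ind{p,q\in[y,1-y]}\,\dd y.
\end{align*}
By \eqref{eq:nu}, $u(U)-u(V)=\int D_q\,\nu(\dd q)$. Integration against $\nu\otimes\nu$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:second}}\label{pf:second}

Write $x_i=m+C^{1/2}\xi_i$ and $S=C^{1/2}AC^{1/2}$. Let $M$ be the $\lambda\times\lambda$ positive semidefinite matrix with entries $\xi_i^\T S\xi_j$. Expanding $J$ gives
\[
J(\theta^+)-J(\theta)=\alpha\sum_i\tilde W_i\,(f(x_i)-J(\theta))+\frac{\alpha^2}2\tilde W^\T M\tilde W.
\]
The first term has mean $\alpha\E[u(V)Y]$, by \eqref{eq:u} and the identity $\nabla J^\T\tilde\nabla\ln p=Y$. The vector $\tilde W$ is a permutation of $w$, so
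\[
0\le\tilde W^\T M\tilde W\le\|w\|^2\big(\Tr S+\|M-(\Tr S)I\|_F\big).
\]
The diagonal entries of $M-(\Tr S)I$ have second moment $2\|S\|_F^2$, and the others have second moment $\|S\|_F^2$. Hence $\E\|M-(\Tr S)I\|_F\le\sqrt{\lambda(\lambda+1)}\,\|S\|_F$. The claim follows from $\Tr S\le\sqrt d\,\|S\|_F$ and $\|S\|_F\le\sqrt2\,\sigma$.\qed

\subsection{Proof of Proposition~\ref{prop:extremal}}\label{pf:extremal}

After diagonalization,
\begin{equation}
Y=\sum_{i=1}^d\big(d_i(Z_i^2-1)+2v_iZ_i\big),\qquad d_i\ge0,\label{eq:form}
\end{equation}
with independent standard normal $Z_i$. We allow any such coefficients that are not all zero.

\paragraph{Step 1: a comparison principle.}
Let $Q_1,Q_2$ be centered, locally absolutely continuous quantile functions with positive derivatives, and let $G_j(y)=\int_y^1Q_j$. \emph{If $Q_1'/Q_2'$ is non-increasing, then so is $G_1/G_2$.} (The hypothesis is the convex transform order of \cite{zwet}.) Indeed, fix $y$ and put $c=G_1(y)/G_2(y)$. The function $G_1-cG_2$ vanishes at $0$, $y$ and $1$. It is concave up to some point and convex afterwards. It is therefore non-positive on $[y,1]$.

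Ehrhard's inequality \cite{ehrhard} states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $Y$, it shows that $t\mapsto\Phi^{-1}(\Pr[Y\le t])$ is concave. Equivalently,
\begin{equation}
Q\circ\Phi\ \text{is convex and strictly increasing on }\R.\label{eq:ehrhard}
\end{equation}
Thus $z'/Q'$ is non-increasing, and the principle gives the claim about $G/G_N$.

A log-concave density has a non-decreasing hazard rate, and a log-convex density on $(0,\infty)$ has a non-increasing one. The hazard rate at $Q(y)$ is $1/((1-y)Q'(y))$, and the $\chi_1^2$ density is log-convex. So $Q'/\chi'$, and hence $G/G_\chi$, is non-increasing if $Y$ is normal or a multiple of a centered $\chi_n^2$ variable with $n\ge2$. For $n=1$ the ratio is constant. We now reduce the general case to these cases.

\paragraph{Step 2: an extremal form.}
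Fix $0<y<y'<1$. We have
\[
G(y)=\max\{\E[Yh]:\ 0\le h\le1,\ \E h=1-y\}.
\]
Since $Y$ has no atoms, the maximizer $h=\ind{Y>Q(y)}$ is almost surely unique. Hence $G(y)$ is a positive, homogeneous and differentiable convex function of the coefficients away from the origin. Its gradient is obtained by holding $h$ fixed.

By compactness, $G(y')/G(y)$ attains a maximum $\rho>0$ over the forms \eqref{eq:form}. We show that a maximizer is normal or a multiple of a centered $\chi_n^2$ variable. Step~1 then gives $\rho\le G_\chi(y')/G_\chi(y)$, which is the claim.

Take a maximizer and discard the coordinates with $d_i=v_i=0$. We may assume $d_1=\max_id_i>0$. Among the indices that attain this maximum, choose index $1$ so that $v_1\ne0$ if possible. Let $p$ be the density of $Y$. Let $p_i$ be its convolution with the exponential law of mean $2d_i$, with $p_i=p$ if $d_i=0$. Let $p_{ij}$ be the result of two such convolutions. All $p_i$ and $p_{ij}$ are continuous, because each contains an exponential or a normal factor.

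Convolution with this exponential law multiplies $\E[e^{sY}]$ by $e_i=(1-2d_is)^{-1}$. Under the measure tilted by $e^{sY}$, the variable $Z_i$ has law $\mathcal N(2v_ise_i,e_i)$. For $W\in\{2Z_i,Z_i^2-1\}$ and small $s>0$, we also have $\int e^{st}\E[W\ind{Y>t}]\,\dd t=\E[We^{sY}]/s$. Uniqueness of Laplace transforms gives, at $t=Q(y)$,
\[
\frac{\partial G(y)}{\partial v_i}=4v_ip_i(t),\qquad
\frac{\partial G(y)}{\partial d_i}=2d_ip_i(t)+\frac{2v_i^2}{d_i}\big(p_{ii}(t)-p_i(t)\big)\quad(d_i>0).
\]
Put $t'=Q(y')$ and $\Lambda k=k(t')-\rho k(t)$. The function $G(y')-\rho G(y)$ is maximal at our form. Its derivatives in every $v_i$ and in every positive $d_i$ therefore vanish, so
\begin{equation}
\Lambda p_i=0\ \text{ for all }i,\qquad\Lambda p_{11}=0\ \text{ if }v_1\ne0.\label{eq:crit}
\end{equation}

\paragraph{Step 3: $p_1$ is log-concave.}
Regard $Y$ as a function of the value $\xi$ of $(Z_i)_i$. Then
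\[
p_1(x)\ \propto\ e^{-x/(2d_1)}\int\ind{Y(\xi)\le x}\exp\Big(\frac{Y(\xi)}{2d_1}-\frac{\|\xi\|^2}2\Big)\dd\xi.
\]
The set $\{(x,\xi):Y(\xi)\le x\}$ is convex, and the exponent is concave because $d_i\le d_1$. Marginals of log-concave functions are log-concave \cite{prekopa}, so $p_1$ is log-concave.

\paragraph{Step 4: the maximizer.}
Suppose that $v_1\ne0$, or that $0<d_j<d_1$ for some $j$. Then $\Lambda p_{1j}=0$ for an index $j$ with $d_j>0$. In the first case take $j=1$. In the second use \eqref{eq:crit} and $d_1p_1-d_jp_j=(d_1-d_j)p_{1j}$, which follows from the corresponding identity for $e_1,e_j$.

Let $k(x)=p_1(t'-x)-\rho p_1(t-x)$. Since $k(0)=0$ and $p_1(t)>0$, log-concavity gives $k\ge0$ on $[0,\infty)$. But $\Lambda p_{1j}=0$ says that $k$ integrates to zero against an exponential density. Thus $k=0$ on $[0,\infty)$, and
\[
p_1(t-n(t'-t))=\rho^{-n}p_1(t)\qquad(n=1,2,\dots).
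\]
This is impossible. Indeed, $p_1(x)\le\Pr[Y\le x]/(2d_1)$, and $Y$ is bounded below by an affine function of the $Z_i$. So $p_1(x)$ decays faster than every exponential as $x\to-\infty$.

Suppose next that $d_j=0$ for some $j$, so that $v_j\ne0$. Then $p_j=p=p_1+2d_1p_1'$, and \eqref{eq:crit} gives $\Lambda p_1=\Lambda p_1'=0$. Write $p_1=p^\circ*\phi$, where $\phi$ is the density of $2v_jZ_j$. Step~3, applied without coordinate $j$, shows that $p^\circ$ is log-concave. Hence $k(x)=p^\circ(t'-x)-\rho p^\circ(t-x)$ changes sign at most once. The two equations read
\[
\int k(x)\phi(x)\,\dd x=\int xk(x)\phi(x)\,\dd x=0.
\]
Some nonzero affine function has a non-negative product with $k$, so $k=0$ almost everywhere. Integrating gives $\rho=1$. Then the density $p^\circ$ is periodic, which is impossible.

Thus all $d_i$ equal $d_1$, and $v_1=0$. By the choice of index $1$, all $v_i$ vanish.\qed

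\subsection{Proof of Lemma~\ref{lem:level}}\label{pf:level}

For $q\le a$, Proposition~\ref{prop:extremal} gives
\[
\E[Y\ind{V\le q}]\le G(1-q)\le\kappa G_\chi(1-q)=\kappa(T(q)-q).
\]
For $q>a$, we compare the quantile function with a straight line. The difficulty is that the quantile function need not be convex on $(0,1/2)$.

\paragraph{Preliminaries.}
Put $b=1-a\ge0.95$, $B=\chi(b)>3.84$ and $X=1+Q/\kappa$. We write $X'$ for the right derivative, which is positive. By \eqref{eq:ehrhard}, $X=\psi\circ z$ with $\psi$ convex and increasing. Hence $X$ is convex on $[1/2,1)$. Since $\Phi$ is log-concave, $X(y)$ is also a convex function of $\ln y$ for $y\in(0,1)$.

By Proposition~\ref{prop:extremal} and the choice of $\kappa$,
\begin{equation}
\int_0^yX\le R(y)\quad(y\le b),\qquad\int_0^bX=R(b),\qquad\int_0^1X=1.\label{eq:X}
\end{equation}
Thus $\int_y^bX\ge\int_y^b\chi$ for $y<b$, and so $X(b)\ge B$. Jensen's inequality gives $X(1/2)=\psi(0)\le1$.

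The function $\sqrt\chi$ is convex and vanishes at $0$. Hence $\chi(y)/y^2$ increases from $\pi/2$, and $R(y)/y^3$ increases from $\pi/6$ to $1$. At $y_0=2\Phi(1)-1\approx0.68269$ we have $R(y_0)=y_0-2\varphi(1)\approx0.19875<\frac58y_0^3$. Therefore
\begin{equation}
\tfrac\pi6y^3\le R(y)\le y^3\quad(y\le1),\qquad R(y)\le\tfrac58y^3\quad(y\le y_0).\label{eq:R}
\end{equation}

\paragraph{Step 1: tangents.}
We claim that for $0<y<b$,
\begin{equation}
X(y)+\tfrac y6X'(y)>0\quad\Longrightarrow\quad X(y)+(b-y)X'(y)<X(b).\label{eq:tangent}
\end{equation}
Put $t=-z(y)$ and $z_b=z(b)$. Convexity of $\psi$ gives
\begin{equation}
\psi(x)\ge X(y)+X'(y)\varphi(t)(x+t)\qquad(x\in\R).\label{eq:support}
\end{equation}

Suppose that $t\le0.7$. By \eqref{eq:support} at $x=z_b$, it suffices to show that $\varphi(t)(z_b+t)-\Phi(z_b)+\Phi(-t)>0$. For $t\le0$ this holds because $\varphi$ decreases on $[0,\infty)$. For $0\le t\le0.7$, the expression decreases in $t$ and increases in $z_b$. At $t=0.7$ and $b=0.95$ it exceeds $0.02$.

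Suppose that $t>0.7$, so that $y<0.242$. We shall find $c\in(y/6,b-y]$ and $M>0$ with $X(y)+cX'(y)\le M$. The premise of \eqref{eq:tangent} then gives $X'(y)<M/(c-y/6)$, and so
\[
X(y)+(b-y)X'(y)\le M\,\frac{b-7y/6}{c-y/6}.
\]
The ratio $(b-7y/6)/\chi(b)$ decreases for $b\ge0.95$, since $\chi(b)/b^2$ increases. It is therefore enough to check
\begin{equation}
M(0.95-7y/6)<3.84\,(c-y/6).\label{eq:check}
\end{equation}
\begin{itemize}
\item Let $0.7<t\le1.2$. Averaging \eqref{eq:support} over a standard normal $x$ gives $c=t\varphi(t)$ and $M=1$. Then \eqref{eq:check} follows from $3.84\,t\varphi(t)+0.52\,\Phi(-t)>0.95$. The left side has derivative $\varphi(t)(3.32-3.84t^2)$, so its minimum is at an endpoint. The endpoint values exceed $0.965$ and $0.954$.
\item Let $t>1.2$, so that $y<0.116$. Average the inequality $X(x)\ge X(y)+yX'(y)\ln(x/y)$ over $x\in(0,5y)$. By \eqref{eq:X} and \eqref{eq:R}, we may take $c=(\ln5-1)y$ and $M=125y^2/8$. Then $M/(c-y/6)<35.6y$, and $35.6y(0.95-7y/6)<3.4$.
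\end{itemize}
This proves \eqref{eq:tangent}. In particular, the chord slope $k(y)=(X(b)-X(y))/(b-y)$ is increasing on $\{y<b:X(y)\ge0\}$, because $k'=(k-X')/(b-y)$.

\paragraph{Step 2: a linear comparison.}
Let $r=q-a$ and $L(q)=X(b)-X(r)_+$. This function is non-negative and non-increasing, and it extends continuously to $[a,1]$. Let $\ell$ be the line through $(r,X(r)_+)$ and $(b,X(b))$. Its slope is $s=L(q)/(1-q)>0$.

We have $X\le\ell$ on $[r,b]$. If $X(r)\ge0$, this is the monotonicity of $k$. Otherwise $X\le0\le\ell$ up to the zero of $X$, and $k\ge s$ from there on. Convexity on $[1/2,1)$ then gives $X\ge\ell$ on $[b,1)$.

Let $h(y)=\Pr[V\le q\mid U=y]$, and let $h^*$ be the indicator of $(0,r]\cup[b,1)$. Both have integral $q$, and $\int yh^*=q^2/2+a(1-q)$. By Lemma~\ref{lem:kendall},
\[
\int_0^1yh(y)\,\dd y-\frac{q^2}2=\E[(U-V)\ind{V\le q}]\le\epsilon.
\]
Consequently,
\begin{align*}
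\int_0^1Xh&\le\int_0^1(X-\ell)_++\int_0^1\ell h^*+s\,(\epsilon-a(1-q))\\
&=T(a)+R(r)+\mathcal E+s\,(\epsilon-a(1-q)),
\end{align*}
where $\mathcal E=\int_0^r\max\{X,\ell\}-R(r)$. Since $\E[Y\ind{V\le q}]=\kappa(\int Xh-q)$, it remains to prove
\begin{equation}
\mathcal E\le\tfrac12\,sa\min\{r,\tfrac12\}^2.\label{eq:E}
\end{equation}
If $X(r)\le0$, then $\mathcal E\le0$. So assume $X(r)>0$. By \eqref{eq:X}, $\mathcal E\le\int_0^r(\ell-X)_+$.

\paragraph{Step 3: the case $r\ge1/2$.}
Convexity gives $X\ge\ell$ on $[1/2,r]$. Let $k_0=(b-1/2)/z_b$. This is the mean of $\varphi$ on $[0,z_b]$, so $k_0\le0.274$. The chord of $\psi$ over $[z(r),z_b]$ has slope $s(b-r)/(z_b-z(r))\le sk_0$. For $y\le1/2$, convexity of $\psi$ therefore gives $X(y)\ge X(b)-sk_0(z_b-z(y))$, that is,
\[
\ell(y)-X(y)\le s\big(y-\tfrac12-k_0z(y)\big).
\]
The right side is convex on $[a,1/2]$ and vanishes at both ends, so it is non-positive there. On $(0,a)$ it is at most $sk_0(-z_b-z(y))$. With $Z$ standard normal, we obtain
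\[
\mathcal E\le sk_0\,a\,\E[Z-z_b\mid Z>z_b]\le0.274\cdot0.42\,sa<sa/8.
\]
Here we used that the normal mean excess decreases and is below $0.42$ at $z(0.95)$.

\paragraph{Step 4: a bound on $X(r)$ for $r<1/2$.}
Put $\zeta=(X(r)-R(r)/r)/(sr)$. We show that
\begin{equation}
\zeta\le\frac{0.91\,b^2}{B-1}<0.3.\label{eq:zeta}
\end{equation}
For $r\le1/4$, Jensen's inequality in the variable $\ln y$ gives
\[
X(r)\le\frac1{er}\int_0^{er}X\le\tfrac58e^2r^2<4.7r^2.
\]
The mean of $z$ over $(0,y_0)$ is $-G_N(y_0)/y_0\approx-0.52197$. Jensen's inequality for $\psi$ thus gives $\psi(-0.522)\le R(y_0)/y_0<0.2912$. Since $z(0.3)<-0.522$, the bound $X(r)\le4.7r^2$ extends to $r\le0.3$.

For $0.3\le r<1/2$, use $z(r)\le\sqrt{2\pi}(r-1/2)$ and bound $\psi$ by its chord over $[-0.522,0]$. This gives $X(r)\le3.4r-0.7\le4.13r^2$.

Now $s\ge(B-1)/(b-r)$ and $R(r)/r\ge0.52r^2$. Hence $(B-1)\zeta$ is at most $4.18\cdot0.3\,(b-0.3)$ if $r\le0.3$, and at most $3.61\,b^2/4$ otherwise. Both are at most $0.91b^2$ for $b\ge0.95$. Finally, $b^2/(B-1)$ is largest at $b=0.95$, which gives \eqref{eq:zeta}.

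\paragraph{Step 5: the case $r<1/2$.}
We may assume $\mathcal E>0$, so that $X<\ell$ somewhere in $(0,r)$. Let $y_1=tr$ be the supremum of such points. Since $k$ increases near $r$, we have $0<t<1$. At $y_1$ we have $X=\ell$ and $X'\ge s=k(y_1)$. Thus \eqref{eq:tangent} forces $X(y_1)\le-sy_1/6$, and
\begin{equation}
\zeta\le\frac{X(r)}{sr}=\frac{X(y_1)}{sr}+1-t\le1-\frac{7t}6.\label{eq:zeta2}
\end{equation}

Put $\xi=\ln(1/t)$ and $s_1=sr(1-t)/\xi$. The function $c(y)=X(r)+s_1\ln(y/r)$ agrees with $X$ at $y_1$ and at $r$. Convexity in $\ln y$ gives $\ell\le X\le c$ on $[y_1,r]$. On $(0,y_1]$ it gives $c\le X$, and there we also have $\max\{X,\ell\}\le c(y_1)$. Since $\int_0^{y_1}(c(y_1)-c)=s_1y_1$, we get two bounds:
\begin{align}
\mathcal E&\le s_1y_1\le sr^2e^{-\xi}/\xi,\label{eq:E1}\\
\mathcal E&\le\int_0^rc+s_1y_1-R(r)=sr^2(\zeta-\omega(t)),\qquad\omega(t)=\frac{(1-t)^2}{\ln(1/t)}.\notag
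\end{align}
The second bound shows that $\omega(t)<\zeta$. This excludes two ranges of $t$.
\begin{itemize}
\item For $t\ge0.6$, we have $\omega(t)\ge(1-t)\sqrt t\ge1-7t/6$, contrary to \eqref{eq:zeta2}.
\item The derivative of $\omega$ with respect to $\xi$ has the sign of $1+2\xi-e^\xi$, so $\omega$ is unimodal. Both $\omega(0.05)$ and $\omega(0.6)$ exceed $0.3$. Thus \eqref{eq:zeta} excludes $t\in[0.05,0.6]$.
\end{itemize}
Hence $t<0.05$, and
\[
\xi=\frac{(1-t)^2}{\omega(t)}>\frac{0.95^2}{\zeta}>0.99(B-1)>2.8.
\]
At $a=1/20$ we have $e^{-0.99(B-1)}/2.8<0.022<a/2$. The bound $e^{-0.99(B-1)}/2.8<a/2$ persists for smaller $a$, because $a=\Pr[\chi_1^2>B]$ and the hazard rate of $\chi_1^2$ is below $0.6$ on $[3.84,\infty)$. Now \eqref{eq:E1} gives \eqref{eq:E}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $\epsilon=a\vartheta_w(a)$ and $b=1-a$. The function $j(q)=(\epsilon-a\eta(q))/(1-q)$ satisfies $\int_a^1j\,\dd\nu=0$. Since $\eta$ decreases, $j$ changes sign once, from negative to positive, at some $q_0$. As $L$ is non-increasing,
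\[
\int_a^1Lj\,\dd\nu\le L(q_0)\int_a^1j\,\dd\nu=0.
\]
Using $\E Y=0$, \eqref{eq:nu}, Lemma~\ref{lem:level} and \eqref{eq:Gamma}, we obtain
\[
\E[u(V)Y]=\int_0^1\E[Y\ind{V\le q}]\,\nu(\dd q)\le\kappa\,\Gamma_w(a)<0.
\]

It remains to bound $\kappa$ from below. By Proposition~\ref{prop:extremal}, $G/G(b)$ is at most $G_N/G_N(b)$ on $(0,b]$ and at most $G_\chi/G_\chi(b)$ on $[b,1)$. We bound it everywhere by the sum of the two. Integration by parts and the Cauchy--Schwarz inequality give
\[
\sigma^2=\int G\,\dd Q\le G(b)\left(\frac{\int zQ}{G_N(b)}+\frac{\int(\chi-1)Q}{G_\chi(b)}\right)
\le\kappa\sigma\left(\frac{G_\chi(b)}{G_N(b)}+\sqrt2\right).
\]
Hence $\E[u(V)Y]\le-c_w(a)\sigma$, and Lemma~\ref{lem:second} gives the theorem.\qed

\subsection{Proof of Proposition~\ref{prop:bad}}\label{pf:bad}

Take $m=x^*$ and $C=A^{-1/2}\mathrm{diag}(2,\delta,\dots,\delta)A^{-1/2}$ with $\delta>0$. Regard $U$ as a function of $x$, and let $g=\pi_{a,c}(U)$. The map $\pi_{a,c}$ preserves Lebesgue measure. Hence $g$ satisfies Assumption~\ref{asm:level}, and $V=\pi_{a,c}(U)$.

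Up to a null set, the event $\{U'<U,\ V'>V\}$ equals $\{U>1-a,\ c<U'<U\}$. Its probability is $a(1-a-c)+a^2/2$, which gives the value of $\tau$.

As $\delta\to0$, we have $Y\to Z_1^2-1$ in $L^1$, and so $Q\to\chi-1$ in $L^1(0,1)$. Thus $\E[u(V)Y]$ tends to the integral in the hypothesis, which equals $\Gamma_w(a)$ when $c=0$. For small $\delta$, the lower bound in Lemma~\ref{lem:second} gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

The bounds on $1-\tau^*$ follow by letting $a\uparrow\hat a$ in Theorem~\ref{thm:main} and $a\downarrow a_w$ in Proposition~\ref{prop:bad} with $c=0$.

To bound $\vartheta_w(a)=\E[\eta(q)]$, let $q$ have the law proportional to $\nu(\dd q)/(1-q)$ on $[a,1]$. By \eqref{eq:nu}, this law is a mixture of densities proportional to $q^{k-1}(1-q)^{\lambda-k-2}$ with $k\le\mu$. Substitute $q=a+(1-a)x$ and expand $q^{k-1}$. Then $x$ follows a mixture of the laws $\mathrm{Beta}(j,\lambda-k-1)$ with $1\le j\le k$. Hence $\E x\le\mu/(\lambda-1)\le2/3$.

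The inequality $\eta(q)\ge1-q-1/8$ now gives $\vartheta_w(\hat a)\ge0.95/3-1/8>3/16$. The inequality $\eta(q)\ge1-5q/4$ gives the other bound.

Next, the measure $q\,\nu(\dd q)$ is proportional to a mixture of the laws $\mathrm{Beta}(k+1,\lambda-k)$ with $k\le\mu$. The mean of this mixture is at most $\bar q=(\mu+1)/(\lambda+1)$. We have $T(q)\ge2q$ for $q\le1/4$, since $T(q)/q$ decreases and $T(1/4)>0.7$. If $\bar q\le1/8$, then \eqref{eq:Gamma} and Markov's inequality give
\[
\Gamma_w(2\bar q)\ge\int_0^{2\bar q}q\,\nu(\dd q)-\int_{2\bar q}^1q\,\nu(\dd q)\ge0,
\]
so $a_w\le2\bar q$. As $\mu/\lambda\to0$, it follows that $a_w\to0$ and $\vartheta_w(a_w)\to1$. Therefore $1-\tau^*\sim4a_w$.

For truncation weights, put $\rho=\mu/\lambda$. Then $\rho u(y)=\Pr[\mathrm{Bin}(\lambda-1,y)<\mu]\in[1-y/\rho,1]$. The second integral in the first line of \eqref{eq:Gamma} is at most $\int q^3\,\dd\nu\le\bar q$, by \eqref{eq:R}. Also, $T(a)\sim2a\ln(1/a)$ as $a\to0$. For each fixed $c>0$, we conclude that $\Gamma_w(c\rho/\ln(1/\rho))\to2c-1$. Hence $a_w\sim\rho/(2\ln(1/\rho))$.\qed

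\subsection{Verification of Table~\ref{tab}}\label{pf:table}

The formula $T(a)=a+G_\chi(1-a)$ gives the following values, to within $10^{-4}$.
\[
\begin{array}{c|cccccc}
a&0.011&0.014&0.027&0.037&0.041&0.042\\\hline
T(a)&0.0910&0.1098&0.1800&0.2260&0.2431&0.2472
\end{array}
\]

\paragraph{Default weights, $\lambda=10$.}
Direct evaluation, using the moments of the beta laws in \eqref{eq:nu}, gives
\begin{gather*}
u(0)\approx4.5627,\qquad L_u\approx16.697,\qquad M_w\approx0.6449,\\
\int q^2\,\dd\nu\approx0.3551,\qquad\int q^3\,\dd\nu\approx0.1580,\qquad\int\frac q{1-q}\,\dd\nu\approx1.7236.
\end{gather*}
By \eqref{eq:R}, and by Chebyshev's integral inequality for the first term of \eqref{eq:Gamma},
\[
\Big(u(0)-\frac{aL_u}2\Big)T(a)+\frac\pi6\int(q^3-3aq^2)\,\dd\nu\le\Gamma_w(a)+1\le u(0)T(a)+\int q^3\,\dd\nu.
\]
Hence $\Gamma_w(0.027)<-0.01$ and $\Gamma_w(0.037)>0.01$. Since $u(0.027)\ge4.11$ and $\eta(q)\ge1-5q/4$,
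\[
\vartheta_w(0.027)\ge\frac{4.11-1.724/4}{4.11+1.724}>0.63.
\]
Theorem~\ref{thm:main} and Proposition~\ref{prop:bad} give the first row.

\paragraph{Passing to the limit.}
We have $u(y)=\E[\lambda w_{1+N}]$ with $N\sim\mathrm{Bin}(\lambda-1,y)$. By the law of large numbers, $u$ converges almost everywhere to $2(\ln\frac1{2y})_+$ in the second row and to $4\,\ind{y\le1/4}$ in the third. Since $\int u^2\le\lambda\|w\|^2=O(1)$, the convergence also holds weakly in $L^2$, so $\Gamma_w(a)$ converges.

The measures $\nu$ converge weakly on $[a,1]$, and their densities are at most $\lambda^22^\lambda(1-q)^{\lambda/2-1}$. The range $q\ge0.9$ is therefore negligible in $\vartheta_w(a)$, which converges as well. We write $\Gamma_\infty$ and $\vartheta_\infty$ for the limits.

\paragraph{Default weights, large $\lambda$.}
The limiting measure is $2\,\dd q/q$ on $(0,1/2)$. Thus
\[
\frac{\Gamma_\infty(a)+1}2=\int_0^a\frac{T(q)}q\,\dd q+T(a)\ln\frac1{2a}+\int_a^{1/2}\frac{R(q-a)}q\,\dd q.
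\]
The hazard rate of $\chi_1^2$ is at least $1/2$, so $0\le T(q)/q-T(a)/a\le2\ln(a/q)$ for $q\le a$. The first integral therefore lies in $[T(a),T(a)+2a]$. The last lies in $[0,5/192]$ by \eqref{eq:R}. This gives $\Gamma_\infty(0.011)<-0.02$ and $\Gamma_\infty(0.014)>0$. At $a=0.011$,
\[
\vartheta_\infty(a)\ge\frac{\ln\frac1{2a}-\frac12(\ln2-\frac12)}{\ln\frac{1-a}a}>0.826.
\]
Theorem~\ref{thm:main} and Proposition~\ref{prop:bad} give the second row.

\paragraph{Truncation.}
For $\mu=\lfloor\lambda/4\rfloor$ and $a\le1/20$, we have $\Gamma_\infty(a)=4(T(a)+R(\frac14-a))-1$ and $\vartheta_\infty(a)=23/32$. By \eqref{eq:R}, $\Gamma_\infty(0.041)<0<\Gamma_\infty(0.042)$. Theorem~\ref{thm:main} gives $\tau^*\le0.883$ for large $\lambda$. For $a=0.042$ and $c=0.207$, the integral in Proposition~\ref{prop:bad} tends to $\Gamma_\infty(a)$, because $a+c<1/4$. This gives $\tau^*\ge0.870$. The last row is a case of Theorem~\ref{thm:sharp}.

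\paragraph{The earlier threshold.}
In every row, $M_w\le1$. We have $L_u\ge\lambda(\lambda-1)(w_1-w_2)$, which is of order $\lambda$ for the default weights and of order $\lambda^2$ for $\mu=1$. For $\mu=\lfloor\lambda/4\rfloor$, the constant $L_u$ is $\lambda/\mu$ times the maximum of the $\mathrm{Beta}(\mu,\lambda-\mu)$ density, which is of order $\sqrt\lambda$.\qed

\end{document}
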